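# Optimal automatic trimming for Wang distortion risk measures of heavy-tailed distributions under corruption of unknown size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang distortion risk measures of a heavy-tailed distribution are driven by the largest observations, which may be wrong, capped or missing. We consider a sample of size $n$ in which an adversary deletes or adds at most $n^{1-c}$ values, subject to an arbitrary bound on the number of changes below each level. The local minimax rate of estimation is found at fixed, intermediate and polynomially extreme levels. A single corrected trimmed estimator attains this rate without logarithmic loss, although it is given neither the amount of corruption, nor its location, nor any second-order information. The results cover concave distortions that are regularly varying at 0 with an index $\kappa$ larger than the tail index $\gamma$, with $\kappa\neq\gamma+1/2$. They hold under the usual second-order condition with $\rho<0$, and under a logarithmic counterpart of it for $\rho=0$. For the Tail-Value-at-Risk at a fixed level, with $1/2<\gamma<1$ and a second-order term of power type, a fraction $\varepsilon$ of outliers costs $\varepsilon^{(1-\gamma+|\rho|)/(1+|\rho|)}$, against $\varepsilon^{1-\gamma}$ for plain trimming. It is also shown, for the mean with $1/2<\gamma<1$, that such adaptation is impossible if the second-order term is merely bounded by an unknown power.

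**AMS Subject Classifications:** 62G32, 62G35, 62G05, 62C20.

**Keywords:** adaptive estimation, adversarial contamination, heavy-tailed distribution, minimax rate, missing extremes, trimming, Wang distortion risk measure.

## 1 Introduction

The premium of a reinsurance treaty and the capital held against a catastrophe both depend on the far right tail of a loss distribution. They are often expressed as Wang distortion risk measures (DRMs; Wang, 1996), a family that contains the mean, the Tail-Value-at-Risk and the Proportional Hazard premium. When the tail is heavy, a few claims largely determine the empirical versions of these quantities. Those claims may have been misrecorded, capped by a policy limit or left out of the database. The lack of robustness of empirical coherent risk measures is discussed by Cont et al. (2010).

El Methni and Stupfler (2018) proposed a remedy for the extreme Wang DRMs they had introduced in El Methni and Stupfler (2017). They trim or winsorise the top order statistics, and restore what was lost by a correction computed from the Pareto distribution. The method requires two levels, a threshold and a trimming level, which they choose by looking for stable regions of the estimates. Their simulations show large gains on samples with atypically high values. Their theorems, however, concern clean samples and deterministic levels, and give the same limit as for the untrimmed estimator. Two questions are thus left open. How accurately can a Wang DRM be estimated when some of the data cannot be trusted? Can this accuracy be reached without knowing how many, or which, values are affected?

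Existing work answers parts of these questions. On clean data, optimal rates for the tail index go back to Hall and Welsh (1984) and Drees (1998), and Pareto-corrected means to Peng (2001) and Johansson (2003). Data-driven thresholds are studied by Drees and Kaufmann (1998), Carpentier and Kim (2015), Boucheron and Thomas (2015) and Lederer et al. (2025). These rules compare fluctuations of estimates with the known size of the sampling error. For a given threshold, Beirlant et al. (2016), Bhattacharya et al. (2019) and Zou et al. (2020) deal respectively with truncated, outlying and missing extremes. Under arbitrary contamination of a known fraction $\varepsilon$ of the data, the trimmed mean is optimal over moment classes (Lugosi and Mendelson, 2021; Oliveira et al., 2025), but its bias is of order $\varepsilon^{1-\gamma}$ for a Pareto tail with index $\gamma$. The difficult case is that in which neither the model bias nor the contamination is known. In density estimation, Liu and Gao (2019) proved that one cannot adapt to both.

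It is shown here that both questions can be settled under the standard second-order condition with $\rho<0$, and under a logarithmic analogue for $\rho=0$. For concave distortions that are regularly varying with index $\kappa>\gamma$, $\kappa\ne\gamma+1/2$, we find the local minimax rate under every corruption budget of total size at most $n^{1-c}$. One explicit estimator attains all of these rates (Theorem 2).

For example, consider the Tail-Value-at-Risk at a fixed level, with $1/2<\gamma<1$ and a second-order term of power type. Let $m$ values be changed anywhere, and let the data above the quantile of order $1-\ell/n$ be corrupted as well. The rate is then

$$\left\{n^{-1/(1+2|\rho|)}+(m/n)^{1/(1+|\rho|)}+\ell/n\right\}^{1-\gamma+|\rho|}.$$

The key observation is that the second-order condition gives the exact order of the bias, and not just a bound on it. The fit of a Pareto distribution on a moving window must therefore improve steadily as the window moves into the tail. We move the window until this improvement ceases. An adversary can delay the stop only by supplying data that prolong the Pareto tail already fitted, and such data are harmless. No model for the errors is needed (Theorem 1). If the bias is only bounded, adaptation is impossible already for the mean (Theorem 3).

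Several ingredients have precedents. Kolmogorov distances to a fitted power law are used for threshold selection by Clauset et al. (2009), who minimise them globally. Rules that ignore the noise level are known in inverse problems, where their analysis rests on conditions on the noise (Kindermann and Neubauer, 2008). Lower bounds on the bias appear as self-similarity conditions in the construction of confidence bands (Giné and Nickl, 2010). Our lower bounds combine the two-point method with the usual total variation argument of robust statistics (see Chen et al., 2018).

Section 2 describes the risk measures and the corruption model. Section 3 constructs the estimator and states the results, and Section 4 discusses their scope. The proofs are in Appendices A and B.

## 2 Wang DRMs and corrupted samples

Let $X$ be a positive random variable with distribution function $F$, quantile function $q$ and tail quantile function $U(t)=q(1-1/t)$. We work on the logarithmic scale: $P$ is the law of $\log X$, and $S(y)=P(y,\infty)$. The distribution is heavy-tailed with tail index $\gamma=\gamma(F)>0$ if $S(y+u)/S(y)\to e^{-u/\gamma}$ as $y\to\infty$, for every $u$.

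Throughout, the distortion function $g:[0,1]\to[0,1]$ is nondecreasing and concave, with $g(0)=0$ and $g(1)=1$. It is regularly varying at 0 with index $\kappa\in(0,1]$, and we set $g=1$ on $[1,\infty)$. The Tail-Value-at-Risk and Dual Power distortions have $\kappa=1$, and the Proportional Hazard distortion is $g(s)=s^\kappa$. With $p=1-\beta\in(0,1]$, the Wang DRM above level $\beta$ is

$$R_{g,\beta}(F)=\int_0^1 q(1-ps)\,dg(s)=\int_{\mathbb R} g\big(S(y)/p\big)\,e^y\,dy. \tag{1}$$

It is finite when $\kappa>\gamma$. The mean is obtained for $g(s)=s$ and $\beta=0$. The integrability condition under which El Methni and Stupfler (2018) prove asymptotic normality amounts to $\kappa-\gamma>1/2$. The tail is very heavy when this condition fails.

Let $X_1,\dots,X_n$ be independent with distribution function $F$. A *budget* is a nondecreasing function $m_n:\mathbb R\to[0,\infty)$. A *corruption within budget* deletes some of the $X_i$ and adds some positive values, in such a way that

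$$\#\{\text{deleted values}\le e^y\}+\#\{\text{added values}\le e^y\}\le m_n(y)\quad\text{for all } y.$$

It may depend on $F$, on the whole sample and on additional randomness. The statistician sees only the resulting values $Z_1,\dots,Z_N$.

A constant budget allows arbitrary outliers. A budget that vanishes below some level describes missing extremes, capped claims or inflated top values. Intermediate budgets describe data whose quality deteriorates with their size.

## 3 Wang DRM estimation from corrupted samples

### 3.1 Heavy tails and the local distance to the Pareto family

For $a\in\mathbb R$, let $E_a(u)=(1-e^{-au})/(1-e^{-2a})$ for $u\in[0,2]$, with $E_0(u)=u/2$. These are the truncated Pareto distributions on the logarithmic scale. For a finite measure $\mu$ on $\mathbb R$ and a window $(y,y+2]$, put

$$W_\mu^y(u)=\frac{\mu(y,y+u]}{\mu(y,y+2]},\qquad a_\mu(y)=\log\frac{\mu(y,y+1]}{\mu(y+1,y+2]},\qquad V_\mu(y)=\inf_{a\in\mathbb R}\|W^y_\mu-E_a\|,$$

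where $\|\cdot\|$ is the supremum norm on $[0,2]$. By convention,

$$V_\mu(y)=\infty\quad\text{unless}\quad \mu(y,y+1]>\mu(y+1,y+2]>0. \tag{2}$$

For a heavy-tailed distribution, $a_P(y)\to1/\gamma$ and $V_P(y)\to0$. Our assumption is that the second convergence is regular.

**Condition $\mathcal V(\nu)$**, for $\nu\in\{1,2\}$. The distribution $F$ is heavy-tailed, $V_P$ is eventually positive, and:

- if $\nu=1$, there is $\vartheta>0$ such that $V_P(y+u)/V_P(y)\to e^{-\vartheta u}$ as $y\to\infty$, for every $u$;
- if $\nu=2$, the function $V_P$ is regularly varying at infinity with index less than $-1$. In this case we set $\vartheta=0$.

The usual second-order condition $\mathcal C_2(\gamma,\rho,A)$ requires a function $A\to0$ of constant sign such that, for all $x>0$,

$$\frac{U(tx)/U(t)-x^\gamma}{A(t)}\to x^\gamma\,\frac{x^\rho-1}{\rho}\quad\text{as }t\to\infty .$$

**Proposition 1.**

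*(i) If $\mathcal C_2(\gamma,\rho,A)$ holds with $\rho<0$, then $V_P(y)\sim c|A(1/S(y))|$ for some $c>0$. Hence $\mathcal V(1)$ holds, with $\vartheta=|\rho|/\gamma$.*

*(ii) Suppose that, near infinity, $\log X$ has a positive density whose logarithm is twice continuously differentiable. Suppose that its first derivative tends to $-1/\gamma$, and that its second derivative $B$ has constant sign, with $|B|$ regularly varying with index less than $-1$. Then $V_P\sim c|B|$ for some $c>0$, and $\mathcal V(2)$ holds.*

Part (i) covers the Fréchet and Burr distributions. Part (ii) covers the log-gamma distributions with shape parameter different from 1, for which $\rho=0$.

### 3.2 First step: trimming and correcting without a model for the errors

If $V_\mu(y)<\infty$, let $\mu^{[y]}$ be the measure that equals $\mu$ on $(-\infty,y]$ and satisfies

$$\mu^{[y]}(y+x,\infty)=\mu(y,y+2]\,\frac{e^{-ax}}{1-e^{-2a}},\qquad x\ge0,\quad a=a_\mu(y). \tag{3}$$

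Thus everything above $y+2$ is trimmed, and the tail above $y$ is rebuilt from the Pareto fit on the window. The masses of $(y,y+1]$ and $(y+1,y+2]$ are preserved.

Now let $\mu$ be the counting measure of $\log Z_1,\dots,\log Z_N$. The estimator is defined as follows.

1. Let $t_0$ be the $\lceil N/\log N\rceil$-th largest of the $\log Z_i$. Put $t_j=t_0+j$ and $\widehat V_j=V_\mu(t_j)$.
2. With $J=\lceil\log\log N\rceil$, let $\lambda=\min\{1,\ (\widehat V_J/\widehat V_0)^{1/(2J)}e^{1/\sqrt J}\}$.
3. Let $\hat\jmath$ be the largest $j$ such that
$$\widehat V_i\le2\lambda^{i-h}\,\widehat V_h\quad\text{for all }0\le h\le i\le j. \tag{4}$$
4. Put $\hat t=t_{\hat\jmath}$, $\widehat\mu=\mu^{[\hat t]}$, $\widehat\gamma=1/a_\mu(\hat t)$ and $\widehat S(y)=\widehat\mu(y,\infty)/\widehat\mu(\mathbb R)$. Define $\widehat R_{g,\beta}$ by substituting $\widehat S$ for $S$ in (1).

If $N<3$, or if $\widehat V_0$ or $\widehat V_J$ is infinite, the estimators are defined arbitrarily. Otherwise $\hat\jmath$ is finite by (2).

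The result has a familiar form. Write $\hat k=\widehat\mu(\hat t,\infty)$ and $\hat n=\widehat\mu(\mathbb R)$. The estimators of the mean (when $\widehat\gamma<1$) and of a DRM with $p\le\hat k/\hat n$ are respectively

$$\frac1{\hat n}\Big\{\sum_{i:\,Z_i\le e^{\hat t}}Z_i+\frac{\hat k\,e^{\hat t}}{1-\widehat\gamma}\Big\}\qquad\text{and}\qquad e^{\hat t}\Big(\frac{\hat k}{\hat np}\Big)^{\widehat\gamma}\int_0^1s^{-\widehat\gamma}\,dg(s).$$

The number of exceedances is itself estimated, since the observed number cannot be trusted.

The first result is deterministic. It makes no assumption on the values of the data above the last reliable window.

**Theorem 1.** *For every compact interval $I\subset(0,\infty)$ there are $c,C>0$ with the following property. Apply steps 3 and 4 to any data set, with any $t_0\in\mathbb R$ and $\lambda\in(0,1]$. Let $F$ be heavy-tailed with index $\gamma$, and put $v_i=V_P(t_i)$. Assume that $v_0\le c$ and that*

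$$a_P(t_i)\in I,\qquad 0<v_i\le\tfrac32\lambda^{i-h}v_h\qquad\text{for all }0\le h\le i .$$

*Let $j$ be such that $\|W_\mu^{t_i}-W_P^{t_i}\|\le v_i/7$ for $0\le i\le j$, and*

$$\sigma:=\sum_{i\ge j}v_i+v_j\min\{(1-\lambda)^{-1},\log N\}\le c .$$

*Then $\hat\jmath\ge j$, $|1/\widehat\gamma-1/\gamma|\le C\sigma$, and for every $x\ge0$,*

$$\left|\log\frac{\widehat\mu(t_j+x,\infty)}{\mu(t_j,t_j+2]}-\log\frac{S(t_j+x)}{P(t_j,t_j+2]}\right|\le C(1+x)\min\{\sigma,\ v_j(1+x)\}.$$

The theorem does not say that the rule finds the corrupted values. The index $\hat\jmath$ may lie far inside the corrupted region, and the bound still holds.

### 3.3 Second step: the optimal rate of convergence

Fix $F_0$ satisfying $\mathcal V(\nu)$, with tail index $\gamma$, and write $\alpha=1/\gamma$ and $b=V_{P_0}$. For $\delta>0$ and an integer $y_0$, let $\mathcal N$ be the set of heavy-tailed $F$ such that $S=S_0$ on $(-\infty,y_0]$ and

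$$\left|\frac{V_P(y)}{b(y)}-1\right|\le\delta,\qquad|a_P(y)-\alpha|\le\delta\qquad\text{for all }y\ge y_0 .$$

For large $y_0$, this neighbourhood contains $F_0$.

Given $F\in\mathcal N$ and a budget $m_n$, let $y_n$ be the smallest integer $y\ge y_0$ such that

$$nS(y)\,b(y)\le\max\{m_n(y),\ 1/b(y)\}. \tag{5}$$

This is the level from which the departure from the Pareto family can be hidden by corruption or by sampling error. Put

$$k=nS(y_n),\qquad v=b(y_n),\qquad s_n(F)=v\,(\log n)^{\nu-1}.$$

For a level $\beta=\beta_n$ and $p=1-\beta_n$, define

$$r_n(F)=\begin{cases} v\,\dfrac{g\big(k/(np)\big)\,e^{y_n}}{R_{g,\beta}(F)}+\dfrac1{\sqrt{np}}&\text{if }np\ge k,\\[3mm] v\,\Big(1+\log\dfrac k{np}\Big)^{\nu}&\text{if }np<k.\end{cases} \tag{6}$$

In the first line, $v$ is multiplied by the order of the share of the risk measure that lies above $e^{y_n}$.

**Theorem 2.** *Let $F_0$ satisfy $\mathcal V(\nu)$, and assume that $\kappa>\gamma$ and $\kappa-\gamma\ne1/2$. Suppose that, for some $c_1\in(0,1)$,*

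$$\sup_y m_n(y)\le n^{1-c_1}\qquad\text{and}\qquad n^{-1/c_1}\le1-\beta_n\le1 .$$

*The following holds for every sufficiently small $\delta$ and every $y_0$ sufficiently large given $\delta$. Suprema are over $F\in\mathcal N$ and all corruptions within budget.*

*(i) The estimator of Section 3.2 satisfies*

$$\lim_{K\to\infty}\limsup_{n\to\infty}\ \sup\ \mathbb P\left(\min\Big\{1,\Big|\frac{\widehat R_{g,\beta_n}}{R_{g,\beta_n}(F)}-1\Big|\Big\}>K\,r_n(F)\right)=0 .$$

*(ii) There is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{T}\ \sup\ \mathbb P\left(\Big|\frac{T}{R_{g,\beta_n}(F)}-1\Big|\ge c\min\{1,r_n(F)\}\right)\ge\frac13 .$$

*The infimum is over all estimators, including those that depend on $n$, $\mathcal N$ and $m_n$.*

*(iii) Both statements hold for the tail index, with $\widehat\gamma$, $\gamma(F)$ and $s_n(F)$ in place of $\widehat R_{g,\beta_n}$, $R_{g,\beta_n}(F)$ and $r_n(F)$.*

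Knowing the budget and the second-order behaviour therefore improves the local minimax accuracy by at most a constant factor. Moreover, the same window serves for every distortion and every level. The rates are explicit when $A$ is of power type.

**Corollary 1.** *Let $F$ satisfy $\mathcal C_2(\gamma,\rho,A)$ with $\rho<0$ and $|A(t)|\asymp t^\rho$. Let $g(s)\asymp s^\kappa$, with $\kappa>\gamma$ and $\kappa-\gamma\neq1/2$. Consider the budget*

$$m_n(y)=m+m'\,\mathbb I\{S(y)\le\ell/n\},$$

*where $m,m',\ell\ge0$ may depend on $n$, with $\ell\le m'$ and $m+m'\le n^{1-c_1}$. Put*

$$x_n=n^{-1/(1+2|\rho|)}+(m/n)^{1/(1+|\rho|)}+\ell/n .$$

*Then the rates of Theorem 2 at $F_0=F$ are $s_n\asymp x_n^{|\rho|}$ and*

$$r_n\asymp\begin{cases}x_n^{|\rho|}\,(x_n/p)^{\kappa-\gamma}+(np)^{-1/2}&\text{if }p\ge x_n,\\ x_n^{|\rho|}\,\{1+\log(x_n/p)\}&\text{if }p<x_n.\end{cases}$$

*When $\kappa-\gamma<1/2$, the term $(np)^{-1/2}$ may be omitted.*

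In particular, the rate is unaffected by $n^{|\rho|/(1+2|\rho|)}$ arbitrary outliers, or by the loss of the top $n^{2|\rho|/(1+2|\rho|)}$ order statistics. For the Tail-Value-at-Risk at a fixed level of a Fréchet distribution with $\gamma=3/4$, the rate is

$$n^{-5/12}+(m/n)^{5/8}+(\ell/n)^{5/4}.$$

By comparison, the plug-in estimator has rate $n^{-1/4}$ on clean data, and trimming $m+\ell$ values without correction creates a bias of order $\{(m+\ell)/n\}^{1/4}$.

### 3.4 Final step: a bound on the second-order term is not enough

For adaptation on clean data, it is customary to assume only an upper bound on the second-order term. The last result shows that no estimator can be optimal in that generality when the amount of corruption is unknown. It is a counterpart, for one fixed heavy-tailed distribution, of the impossibility result of Liu and Gao (2019).

**Theorem 3.** *Let $1/2<\gamma<1$, $\rho<\rho'<0$ and $0<\xi<(1+|\rho'|)/(1+2|\rho'|)$. Put*

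$$\varepsilon_n=n^{-\xi},\qquad d=\frac{1-\gamma+|\rho'|}{1+|\rho'|}.$$

*Let $T_n$ be an estimator of the mean. Suppose that it attains the rate of Corollary 1 under all corruptions with constant budget $n\varepsilon_n$, for each $F$ satisfying $\mathcal C_2(\gamma,\rho,A)$ with $|A(t)|\asymp t^\rho$. Then there are $c>0$ and a distribution with*

$$1-F(x)=\tfrac12x^{-1/\gamma}\{1+O(x^{\rho'/\gamma})\}$$

*such that, on clean samples, $\mathbb P(|T_n-\mathbb EX|\ge c\,\varepsilon_n^{d})\ge1/2$ for infinitely many $n$.*

The error $\varepsilon_n^d$ exceeds, by a power of $n$, the clean-sample rate that Corollary 1 gives for second-order parameter $\rho'$. For small $\xi$ it even exceeds the error of the sample mean.

## 4 Discussion

In the setting of Theorem 2, trimming followed by a Pareto correction is rate-optimal, and both of its levels can be chosen from the data. El Methni and Stupfler (2018) were concerned that volatile estimates of $\rho$ would cancel the benefits of trimming. Here second-order information is used only to place the window, and the rough quantity $\lambda$ is enough for this purpose.

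Independence enters the proof of Theorem 2(i) only through the maximal inequality (7) below. The upper bound therefore also holds for dependent sequences that satisfy this inequality.

The results concern rates and not constants, and no simulation study is reported. The borderline $\kappa-\gamma=1/2$ is not treated, and the case $\rho=0$ is covered only under $\mathcal V(2)$. Optimality is meant in the local minimax sense, which does not exclude faster rates under higher-order assumptions. Finally, the rule may stop too early when $V_P$ oscillates. By Theorem 3, every estimator of the mean with the same guarantees fails on some distribution of this kind.

## Appendix A: Preliminary results and their proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. We use Potter's bounds, Karamata's theorem and the monotone density theorem, for which see Chapter 1 of Bingham et al. (1987).

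The first lemma shows that good Pareto fits on overlapping windows must be nearly the same fit.

**Lemma 1.** *For every compact interval $I\subset(0,\infty)$ there are $c_0,C_0>0$ with the following property. Let $\mu$ be a finite measure, $t\in\mathbb R$ and $L\in\{0,1,\dots,\infty\}$. Assume that $a_\mu(t)\in I$, and that there are positive numbers $v_j$, indexed by the integers $0\le j\le L$, such that*

$$V_\mu(t+j)\le v_j\le v,\qquad\sum_jv_j\le\sigma\le c_0 .$$

*Let $\widetilde\mu=\mu^{[t+L]}$ if $L<\infty$, and $\widetilde\mu=\mu$ otherwise. Put $\omega(x)=\min\{\sigma,v(1+x)\}$. Then, for $j\le L$ and $x\ge0$,*

$$|a_\mu(t+j)-a_\mu(t)|\le C_0\,\omega(j),\qquad\left|\log\frac{\widetilde\mu(t+x,\infty)}{\mu^{[t]}(t+x,\infty)}\right|\le C_0(1+x)\,\omega(x).$$

**Proof of Lemma 1.** Write $a_j=a_\mu(t+j)$, $W_j=W_\mu^{t+j}$ and $\Lambda(a)=1/(1+e^{-a})$. Choose $a_j'$ with $\|W_j-E_{a'_j}\|\le2v_j$. Since $W_j(1)=\Lambda(a_j)$ and $E_a(1)=\Lambda(a)$,

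$$|\Lambda(a_j)-\Lambda(a_j')|\le2v_j .$$

Let $I'\subset(0,\infty)$ be a compact neighbourhood of $I$. Suppose that $j<L$ and $a'_j\in I'$. The interval $(t+j+1,t+j+2]$ is common to windows $j$ and $j+1$. It carries a fraction at least $c$ of the mass of window $j$. By (2), it carries at least half the mass of window $j+1$.

Under $E_a$, the first half of any unit interval carries the fraction $\Lambda(a/2)$ of the mass of that interval. Computing this fraction for the common interval from each of the two windows gives

$$|\Lambda(a'_{j+1}/2)-\Lambda(a'_j/2)|\le C(v_j+v_{j+1}).$$

The inverse of $\Lambda$ is Lipschitz on compact subsets of $(0,1)$. For small $c_0$, induction therefore shows that every $a_j'$ lies in $I'$, and that

$$|a_j-a_0|+|a'_j-a_0|\le C\sum_{i\le j}v_i\le C\omega(j).$$

This proves the first bound.

For the second, set $a_j=a_L$ for $j>L$, and let $\pi_j=\widetilde\mu(t+j,t+j+1]$. By (3), $\pi_{j+1}=\pi_je^{-a_j}$ for all $j\ge0$. Hence

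$$|\log(\pi_{j+i}/\pi_j)+a_0i|\le Ci\,\omega(j+i)\qquad(i,j\ge0).$$

Moreover, the conditional distribution function of $\widetilde\mu$ on $(t+j,t+j+1]$ is within $C\omega(j)$ of that of $\mu^{[t]}$. Let $x=j+u$ with $0\le u<1$. We use $C\sigma\le a_0/2$ and $\omega(j+i)\le(1+i)\omega(j)$ to obtain

$$\left|\frac{\widetilde\mu(t+x,\infty)}{\pi_j}-\frac{e^{-a_0u}}{1-e^{-a_0}}\right|\le C\omega(j)+C\sum_{i\ge1}e^{-a_0i/2}\,i\,\omega(j+i)\le C\omega(j).$$

Finally, $\mu^{[t]}(t+x,\infty)=\pi_0e^{-a_0x}/(1-e^{-a_0})$ and $|\log(\pi_j/\pi_0)+a_0j|\le Cj\omega(j)$. The second bound follows. ■

The next two lemmas are stated under the assumptions of Theorem 2. Constants are uniform over $\mathcal N$, and $n$ is large. For $F\in\mathcal N$, write

$$R=R_{g,\beta}(F),\qquad w(y)=g(S(y)/p)\,e^y,\qquad y_\beta=\inf\{y\ge y_0:S(y)\le p\}.$$

Note that $np\ge k$ if and only if $y_\beta\le y_n$.

**Lemma 2.** *If $\delta$ is small enough and $y_0$ is large enough, the following hold.*

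*(i) For $y_0\le y\le z$,*

$$\Big|\log\frac{S(z)}{S(y)}+\alpha(z-y)\Big|\le C+\delta(z-y),\qquad V_P(z)\le\tfrac32e^{-3\vartheta(z-y)/4}\,V_P(y).$$

*(ii) We have $y_n\asymp\log n$, $\ kv\ge c\max\{m_n(y_n-1),\sqrt k\}$, and $\int_{y_n}^\infty b\asymp s_n\to0$. In particular $k\to\infty$.*

*(iii) We have $S(y_\beta)\asymp p$ and $R\asymp w(y_\beta)\asymp e^{y_\beta}$. For $\tau\in\{0,1/2,1\}$ and $y_\beta\le y\le z$,*

$$\frac{w(z)S(z)^{-\tau}}{w(y)S(y)^{-\tau}}\ \begin{cases}\le Ce^{-c(z-y)}&\text{if }\tau<\kappa-\gamma,\\ \ge c\,e^{c(z-y)}&\text{if }\tau>\kappa-\gamma.\end{cases}$$

**Proof of Lemma 2.** Take $\delta\le\min(1,\alpha)/10$.

(i) Summing the identities $P(y+i+1,y+i+2]=e^{-a_P(y+i)}P(y+i,y+i+1]$ over $i\ge0$ gives

$$e^{-\alpha-\delta}\le S(y+1)/S(y)\le e^{-\alpha+\delta}.$$

The first bound follows by monotonicity. For large $y_0$, Potter's bounds give $b(z)\le(1+\delta)e^{-3\vartheta(z-y)/4}b(y)$. The second bound follows because $(1+\delta)^2/(1-\delta)\le3/2$.

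(ii) Potter's bounds also give $b(z)\ge ce^{-C(z-y)}b(y)$. Thus $Sb$ and $Sb^2$ lie between two decaying exponentials, and (5) with $m_n\le n^{1-c_1}$ yields $y_n\asymp\log n$. Inequality (5) fails at $y_n-1$, so $kv\ge c\,m_n(y_n-1)$ and $kv^2\ge c$. By Karamata's theorem, $\int_y^\infty b\asymp y^{\nu-1}b(y)$, which tends to 0.

(iii) The relation $S(y_\beta)\asymp p$ follows from (i) and from $S(y_0)=S_0(y_0)$. Potter's bounds for $g$ read

$$|\log(g(s')/g(s))-\kappa\log(s'/s)|\le C+\delta|\log(s'/s)|\qquad(0<s,s'\le1).$$

By (i), the logarithm of the ratio in the statement therefore differs from $-\alpha(\kappa-\gamma-\tau)(z-y)$ by at most $C+(2+\alpha)\delta(z-y)$. Since $\kappa-\gamma\notin\{0,1/2,1\}$, the two bounds hold for small $\delta$. The bound with $\tau=0$, together with $w(y)\asymp e^y$ for $y\le y_\beta$, gives $R\asymp e^{y_\beta}$. ■

The last lemma constructs the alternatives for the lower bounds. We take $y_0$ so large that $|a_{P_0}-\alpha|\le\delta/2$ on $[y_0,\infty)$. For $y_1\ge y_0$ and $0<\zeta\le\eta\,b(y_1)$, let

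$$H(y)=\frac{\zeta}{b(y_1)}\int_{y_1}^{y}(y-u)\,b(u)\,du\quad(y>y_1),\qquad H(y)=0\quad(y\le y_1).$$

Define $P_1$ by its density $f$ with respect to $P_0$, where $f=1$ on $(-\infty,y_1]$ and $f=e^{h_0-H}$ on $(y_1,\infty)$. The constant $h_0\ge0$ is chosen so that $P_1$ is a probability measure.

**Lemma 3.** *For small enough $\eta$, the following hold with constants that do not depend on $\eta$, $\zeta$ or $y_1$.*

*(i) We have $|f(y)-1|\le C\zeta(1+y-y_1)^2$ for $y>y_1$. Consequently,*

$$\int|f-1|\,dP_0\le C\zeta S_0(y_1),\qquad\int(f-1)^2\,dP_0\le C\zeta^2S_0(y_1).$$

*(ii) We have $F_1\in\mathcal N$ and $1/\gamma(F_1)=\alpha+H'(\infty)$.*

*(iii) Let $w$ and $y_\beta$ refer to $F_0$, and put $z=\max(y_\beta,y_1)$. For some constant $D\ge1$,*

$$R_{g,\beta}(F_0)-R_{g,\beta}(F_1)\ge c\,w(z)\min\{1,H(z+D)\}.$$

**Proof of Lemma 3.** (i) We have $H(y)\le C\zeta(y-y_1)^2$. Let $Y\sim P_0$. Jensen's inequality and Lemma 2(i) give

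$$h_0\le\mathbb E[H(Y)\mid Y>y_1]\le C\zeta .$$

The pointwise bound follows, and Lemma 2(i) then gives the two integral bounds.

(ii) For a distribution function $W$ of a law on $(0,2]$, define

$$T_hW(u)=\int_0^ue^{-hs}dW(s)\Big/\int_0^2e^{-hs}dW(s).$$

Then $T_hE_a=E_{a+h}$. Integration by parts gives $\|T_hW-T_hW'\|\le(1+C|h|)\|W-W'\|$ for $|h|\le1$. Since $T_{-h}$ is the inverse of $T_h$, the map $T_h$ multiplies the distance to the family $\{E_a\}$ by $1+O(|h|)$.

Windows below $y_1$ are unchanged. On any other window $(y,y+2]$ with $y\ge y_0$, we have

$$\log f(y+u)=\text{const}-H'(y)u+O(\eta\,b(y)),\qquad0\le H'(y)\le C\eta .$$

Here we used $H''\le\eta b$ and, for windows containing $y_1$, the bound $h_0\le C\eta\,b(y_1)$. Hence

$$V_{P_1}(y)=b(y)\{1+O(\eta)\},\qquad a_{P_1}(y)=a_{P_0}(y)+O(\eta).$$

Finally, for $y>y_1$,

$$S_1(y)=S_0(y)\,e^{h_0-H(y)}\,\mathbb E\big[e^{H(y)-H(Y)}\mid Y>y\big].$$

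The expectation tends to $\alpha/(\alpha+H'(\infty))$. So $F_1$ is heavy-tailed with the stated index, and it belongs to $\mathcal N$ for small $\eta$.

(iii) On $(y_1,\infty)$, the function $f-1$ is nonincreasing and has $P_0$-integral zero. Thus $S_1\le S_0$ everywhere.

By the monotone density theorem, there is $s_0>0$ such that $g(us)\le u^{\kappa/2}g(s)$ for $s\le s_0$ and $u\le1$. Also, $H(y)\ge c\zeta(y-y_1)$ for $y\ge y_1+1$. We can therefore choose $D$ such that $H(z+D)\ge2h_0$ and $S_0(z+D)\le s_0p$.

For $y\in[z+D,z+D+1]$ we then have $S_1(y)\le e^{-H(z+D)/2}S_0(y)$. On this interval, the difference of the two integrands in (1) is at least

$$w(y)\{1-e^{-\kappa H(z+D)/4}\}.$$

Concavity of $g$ and Lemma 2(i) give $w(y)\ge c\,w(z)$ there. Elsewhere the difference is nonnegative. ■

## Appendix B: Proofs of the main results

**Proof of Proposition 1.** Put $\alpha=1/\gamma$. For a function $h$ on $[0,2]$, let

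$$\phi_h(u)=\int_0^u\Big(h-\int_0^2h\,dE_\alpha\Big)dE_\alpha .$$

The derivative of $a\mapsto E_a$ at $\alpha$ is $-\phi_{\rm id}$.

In case (i), Theorem 2.3.9 of de Haan and Ferreira (2006) gives, uniformly in $u\in[0,2]$,

$$\frac{S(y+u)}{S(y)}=e^{-\alpha u}\Big\{1+\frac{A(1/S(y))}{\gamma\rho}\big(e^{-\vartheta u}-1+o(1)\big)\Big\}.$$

In case (ii), we expand the log-density to second order on the window. In both cases we obtain, in supremum norm,

$$W_P^y=E_{\alpha_y}+B(y)\{\phi_h+o(1)\},\qquad\alpha_y\to\alpha .$$

In case (i), $h(u)=e^{-\vartheta u}$ and $B(y)$ is a nonzero multiple of $A(1/S(y))$. In case (ii), $h(u)=u^2/2$.

If $\|W_P^y-E_a\|=O(|B(y)|)$, evaluation at $u=1$ shows that $a-\alpha_y=O(|B(y)|)$. A Taylor expansion in $a$ then gives

$$\frac{V_P(y)}{|B(y)|}\to\min_{s\in\mathbb R}\|\phi_h-s\,\phi_{\rm id}\|.$$

The limit is positive because $h$ is not affine. In case (i), $|A|$ is regularly varying with index $\rho$, which gives $\mathcal V(1)$. ■

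**Proof of Theorem 1.** For $i\le j$, the value $W_\mu^{t_i}(1)$ is within $v_i/7$ of $1/(1+e^{-a_P(t_i)})$. For small $c$, it therefore lies in $(1/2,1)$, and $\widehat V_i$ is finite. The distance to a set is 1-Lipschitz, so

$$\tfrac67v_i\le\widehat V_i\le\tfrac87v_i\qquad(i\le j).$$

Since $\frac87\cdot\frac32\cdot\frac76=2$, condition (4) holds up to $j$. Hence $\hat\jmath\ge j$. We also have $|a_\mu(t_j)-a_P(t_j)|\le Cv_j$.

For the later windows we use only the fact that they were accepted. By (4),

$$\widehat V_i\le3\lambda^{i-j}v_j\qquad(j\le i\le\hat\jmath).$$

Let $L_0=\lceil C_1\log N\rceil$, where $C_1=4/\min I$, and let $L=\min(\hat\jmath-j,L_0)$. The sum of the bounds above over $j\le i\le j+L$ is at most $C\sigma$. Lemma 1, with a slightly enlarged interval, therefore applies to $\mu$ at $t=t_j$. It gives $a_\mu(t_i)\ge(\min I)/2$ for these $i$.

If $L=L_0$, it follows that $\mu(t_{j+L},t_{j+L}+1]\le N\cdot N^{-2}<1$. This contradicts the finiteness of $\widehat V_{j+L}$, because $\mu$ is a counting measure. Hence $L=\hat\jmath-j$, and Lemma 1 compares $\widehat\mu$ with $\mu^{[t_j]}$.

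Lemma 1 with $L=\infty$ also compares $P$ with $P^{[t_j]}$. Finally, by (3), the logarithms of

$$\frac{\mu^{[t_j]}(t_j+x,\infty)}{\mu(t_j,t_j+2]}\qquad\text{and}\qquad\frac{P^{[t_j]}(t_j+x,\infty)}{P(t_j,t_j+2]}$$

differ by at most $Cv_j(1+x)$. Adding the three errors gives the stated inequality. The same comparisons for the slopes, with $a_P(t_i)\to1/\gamma$, give the bound on $1/\widehat\gamma$. ■

**Proof of Theorem 2.** We prove the upper bounds in four steps, and then the lower bounds.

*Step 1: the sampling error.* Let $\Delta(y)=\#\{i:\log X_i>y\}-nS(y)$. Then

$$\mathbb E\sup_{z\ge y}\Delta(z)^2\le CnS(y)\quad\text{for all }y. \tag{7}$$

Indeed, after a quantile transformation, $\Delta(y)=G(S(y))-nS(y)$, where $G(s)$ counts the points of a uniform sample that lie below $s$. The process $(G(s)-ns)/(1-s)$ is a martingale. Doob's inequality on $[0,1/2]$, and symmetry on $[1/2,1]$, give (7).

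Fix $K\ge1$. Apply (7) and Chebyshev's inequality on each block $2^ik\le nS(y)<2^{i+1}k$, and sum over $i\ge0$. With probability at least $1-C/K^2$,

$$|\Delta(y)|\le Kk^{-1/4}\{nS(y)\}^{3/4}\quad\text{for all }y\le y_n . \tag{8}$$

We work on this event, and from now on constants may depend on $K$.

*Step 2: the rule does not stop early.* By (8) and the bound on the budget, $N\sim n$ and $\mu(y,\infty)=nS(y)+o(n/\log n)$ uniformly in $y\le y_n$. By Lemma 2, $k=o(n/\log n)$. It follows that $t_0\le y_n$ and $S(t_0)\asymp1/\log n$, so that $t_0\asymp\log\log n$.

For $y<z\le y_n-1$, inequality (8) and Lemma 2(ii) give

$$|\mu(y,z]-nP(y,z]|\le|\Delta(y)|+|\Delta(z)|+m_n(y_n-1)\le C\,nS(y)\,v\Big(\frac k{nS(y)}\Big)^{1/4}.$$

For $y_0\le y\le y_n-3$, we have $P(y,y+2]\ge cS(y)$ and $v\le CV_P(y)$. Therefore

$$\frac{\mu(y,y+2]}{nP(y,y+2]}=1+O(v),\qquad\|W_\mu^y-W_P^y\|\le Ce^{-c(y_n-y)}V_P(y). \tag{9}$$

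Choose a constant $D_1\ge3$ such that the last bound is at most $V_P(y)/7$ for $y\le y_n-D_1$. Let $j$ be the largest integer with $t_j\le y_n-D_1$. Then $j\ge J$ for large $n$, so

$$\widehat V_J/\widehat V_0\asymp b(t_0+J)/b(t_0).$$

If $\nu=1$, it follows that $\lambda\to e^{-\vartheta/2}$ uniformly. If $\nu=2$, the ratio is bounded below because $J\le Ct_0$, and so $\lambda=1$ for large $n$.

In both cases, Lemma 2 shows that the assumptions of Theorem 1 hold with $v_j\asymp v$ and $\sigma\le Cs_n$. This already proves the upper bound in (iii).

*Step 3: the survival function.* By Theorem 1 and (9), $\widehat\mu(y,\infty)=nS(y)+O(kv)$ for $t_j\le y\le y_n$. For $y<t_j$,

$$\widehat\mu(y,\infty)=\mu(y,t_j]+\widehat\mu(t_j,\infty)=nS(y)+\Delta(y)+O(kv),$$

because $|\Delta(t_j)|+m_n(t_j)\le Ckv$. In particular, $\widehat\mu(\mathbb R)=n+O(kv)$. Hence

$$\Big|\frac{\widehat S(y)}{S(y)}-1\Big|\le C\,\frac{|\Delta(y)|+kv}{nS(y)}\qquad(y\le y_n). \tag{10}$$

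For $y=y_n+x$ with $x\ge0$, Theorem 1 and (9) give

$$\Big|\log\frac{\widehat S(y)}{S(y)}\Big|\le\psi(y):=C(1+x)\min\{s_n,\ v(1+x)\}. \tag{11}$$

The function $\psi$ is nondecreasing, is $Cs_n$-Lipschitz, and is at most $Cv(1+x)^\nu$.

*Step 4: the risk measure.* Concavity gives $|g(us)-g(s)|\le|u-1|\,g(s)$ for all $u,s>0$. By (1), (10) and (11),

$$|\widehat R_{g,\beta}-R|\le Ckv\,I_1+C\int_{-\infty}^{y_n}\frac{w\,|\Delta|}{nS}\,dy+\int_{y_n}^\infty w\,\psi\,e^{\psi}\,dy, \tag{12}$$

where $I_\tau=\int_{-\infty}^{y_n}w\,(nS)^{-\tau}dy$. By (7) and Markov's inequality, the middle integral is at most $CKI_{1/2}$ outside an event of probability $1/K$.

If $np<k$, then $I_\tau\le k^{-\tau}e^{y_n}\le Ck^{-\tau}R$. If $np\ge k$, the part of $I_\tau$ below $y_\beta$ is at most $C$ times the integrand at $y_\beta$. In that case Lemma 2(iii), with $\kappa-\gamma<1$, gives

$$I_1\le C\,\frac{w(y_n)}{k},\qquad I_{1/2}\le C\Big\{\frac{w(y_n)}{\sqrt k}+\frac R{\sqrt{np}}\Big\}.$$

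Since $k^{-1/2}\le Cv$, the first two terms of (12) are at most $Cr_nR$ in both cases.

For the last term, let $z=\max(y_\beta,y_n)$. When $np<k$, Lemma 2 gives

$$1+y_\beta-y_n\asymp1+\log(k/(np)). \tag{13}$$

If $\psi(z)>1$, then $np<k$ and $r_n\ge c$, so there is nothing to prove. Otherwise, for $y\ge z$,

$$\psi(y)\le\psi(z)(1+y-z)^2,\qquad\psi(y)\le1+Cs_n(y-z),\qquad w(y)\le Cw(z)e^{-c(y-z)}.$$

Since $s_n\to0$, the integral over $[z,\infty)$ is at most $Cw(z)\psi(z)$. If $z>y_n$, the integral over $[y_n,z]$ is at most $C\psi(z)e^{z}\le Cw(z)\psi(z)$ as well. By (6) and (13), $w(z)\psi(z)\le Cr_nR$.

The truncated relative error is thus at most $C(K)r_n$, with probability at least $1-C/K^2-1/K$, where the last $C$ does not depend on $K$. This proves (i).

*Lower bounds.* Let $y_n$, $k$, $v$, $y_\beta$, $w$ and $R$ refer to $F_0$. We apply Lemma 3, for a small fixed $\eta$, with one of two choices:

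- (A) $y_1=y_n$ and $\zeta=\eta v$;
- (B) if $np\ge k$, $\ y_1=y_\beta$ and $\zeta=\eta\min\{b(y_\beta),(np)^{-1/2}\}$.

In (B) we have $\zeta\ge c\eta(np)^{-1/2}$, because $(np)^{-1/2}\le k^{-1/2}\le Cv\le Cb(y_\beta)$.

We first show that the observed data under $F_0$ and $F_1$ can be made to have laws within total variation distance $1/3$. In case (B), and in case (A) when $kv^2\le1$, Lemma 3(i) gives $n\int(f-1)^2dP_0\le C\eta^2$. The chi-square divergence between the two clean samples is then at most $e^{C\eta^2}-1$, which suffices for small $\eta$.

In the remaining case, (5) gives $kv\le m_n(y_n)$. Couple the two samples by a maximal coupling of each coordinate. When two coupled values differ, both exceed $e^{y_n}$. The expected number of such pairs is at most $C\eta kv\le m_n(y_n)/6$. With probability at least $2/3$ there are at most $m_n(y_n)/2$ of them. On this event, a corruption within budget turns the sample from $F_0$ into the sample from $F_1$.

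Next we check that the rates at $F_1$ and $F_0$ are of the same order. In both cases $\zeta(1+y_n-y_1)^2\to0$; in (B) this follows from $\zeta\le Ck^{-1/2}e^{-c(y_n-y_\beta)}$. By Lemma 3(i), $S_1/S_0\to1$ uniformly on $(-\infty,y_n+D_2]$, for any fixed $D_2$.

The ratio of the left side of (5) to its right side decreases at least exponentially in $y$, up to a constant factor. Hence $y_n(F_1)=y_n+O(1)$. Both expressions in (6) are of order $v$ when $np\asymp k$. With Lemma 2(iii), this gives

$$r_n(F_1)\asymp r_n(F_0),\qquad s_n(F_1)\asymp s_n(F_0).$$

It remains to separate the targets. In case (A), $z=\max(y_\beta,y_n)\le C\log n$ because $p\ge n^{-1/c_1}$. If $\nu=2$, we therefore have $b\ge cv$ on $[y_n,z+D]$. For both values of $\nu$,

$$H(z+D)\ge c\eta v\,(1+z-y_n)^\nu .$$

By Lemma 3(iii) and (13), the difference $R-R_{g,\beta}(F_1)$ is at least $cR\min(1,r_n)$ if $np<k$, and at least $c\,w(y_n)v$ if $np\ge k$. In case (B), it is at least $cR(np)^{-1/2}$. Taking the better choice, we obtain

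$$R-R_{g,\beta}(F_1)\ge cR\min(1,r_n).$$

No value of $T$ has relative error less than $(c/2)\min(1,r_n)$ for both targets. The two error probabilities therefore sum to at least $1-1/3$, which proves (ii).

For the tail index, choice (A) gives $1/\gamma(F_1)-\alpha=\eta\int_{y_n}^\infty b\asymp s_n$. The same argument completes the proof of (iii). ■

**Proof of Corollary 1.** Proposition 1 gives $b\asymp S^{|\rho|}$, and $\rho<0$ implies $S(y)\asymp e^{-y/\gamma}$. Since $b\le1$ and $\ell\le m'$, inequality (5) holds as soon as $S(y)\le\ell/n$. Before that level, it reads, up to constants,

$$nS^{1+|\rho|}\le m\quad\text{or}\quad nS^{1+2|\rho|}\le1 .$$

Hence $k/n\asymp x_n$, $v\asymp x_n^{|\rho|}$, $e^{y_n}\asymp x_n^{-\gamma}$ and $R\asymp p^{-\gamma}$. Substitution in (6) gives the rates. If $\kappa-\gamma<1/2$ and $p\ge x_n$, then

$$(np)^{-1/2}\le Cv\,(x_n/p)^{1/2}\le Cv\,(x_n/p)^{\kappa-\gamma},$$

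which proves the last assertion. ■

**Proof of Theorem 3.** The functions $r\mapsto(1-\gamma+r)/(1+r)$ and $r\mapsto(1-\gamma+r)/(1+2r)$ are strictly increasing. With the bound on $\xi$, this shows that the assumed rate of $T_n$ is $o(\varepsilon_n^d)$.

Put $\alpha=1/\gamma$, and start from

$$S^{(0)}(y)=\tfrac12\big(e^{-\alpha y}+e^{-(1+|\rho|)\alpha y}\big),\qquad y\ge0 .$$

We construct laws $P^{(i)}$ that differ from $P^{(0)}$ only on bounded sets. Each of them satisfies $\mathcal C_2(\gamma,\rho,A)$ with $|A(t)|\asymp t^\rho$. Let $M_i$ be the mean of $X$ under $P^{(i)}$.

Given $P^{(i-1)}$ and a large integer $n=n_i$, define $z_i$ by

$$e^{-(1+|\rho'|)\alpha z_i}=\varepsilon_n/16 .$$

Obtain $P^{(i)}$ by moving the fraction $e^{-|\rho'|\alpha z_i}$ of the mass of $(z_i,z_i+1/2]$ to the point $z_i+1$. If $z_i$ lies beyond all earlier changes, the mass moved is between $c\varepsilon_n$ and $\varepsilon_n/16$. Therefore

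$$M_i-M_{i-1}\ge c\,\varepsilon_ne^{z_i}\ge2c_2\,\varepsilon_n^{d},$$

with $c_2>0$ independent of $i$.

Couple samples of size $n$ from these two laws. With probability at least $7/8$ they differ in at most $n\varepsilon_n/2$ places. On this event, the clean sample from $P^{(i)}$ is a corruption within budget of the sample from $P^{(i-1)}$. By the assumption on $T_n$, applied to $P^{(i-1)}$, we can choose $n_i$ so large that, for clean samples from $P^{(i)}$,

$$\mathbb P\big(T_{n_i}\le M_{i-1}+c_2\,\varepsilon_{n_i}^d\big)\ge3/4 .$$

We also require $n_i>n_{i-1}$, $z_i>z_{i-1}+1$ and $n_{i-1}\varepsilon_{n_i}\le2^{-i}$.

The laws $P^{(i)}$ converge in total variation to a law $P$ with

$$S(y)=S^{(0)}(y)\{1+O(e^{-|\rho'|\alpha y})\},$$

which has the required form. Its mean is finite, and is at least every $M_i$ because all the mass was moved upwards. Samples of size $n_i$ from $P$ and from $P^{(i)}$ are within total variation distance

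$$n_i\sum_{j>i}\varepsilon_{n_j}/16\le1/4 .$$

Hence, under $P$, we have $\mathbb EX-T_{n_i}\ge c_2\,\varepsilon_{n_i}^d$ with probability at least $1/2$, for every $i$. ■
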